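# Learning Ising Models from a Few Coordinates per Sample: Half a Neighborhood Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many coordinates of each sample must be observed together in order to learn an Ising model in polynomial time. Two coordinates suffice if computation is unlimited. Computational hardness was known for learning from the sufficient statistics alone, and efficient learning was known from statistics whose order is linear in the width of the model. We close this gap, assuming $\mathrm{NP}\ne\mathrm{RP}$. For models of maximum degree $d\ge18$, the required number of coordinates is $d/2+O(1)$: structure learning is efficient with $\lceil d/2\rceil+2$ coordinates per sample, and NP-hard with $\lfloor d/2\rfloor-1$. For estimating the couplings of a model of width $\gamma$ to accuracy $\epsilon$, the required number is
$$\Theta\Big(\gamma+\frac{\log(1/\epsilon)}{\log(e+\log(1/\epsilon)/\gamma)}\Big)$$
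whenever $\gamma$ and $1/\epsilon$ exceed absolute constants. The lower bounds hold for adaptive learners that are told every parameter except a single coupling.

## 1 Introduction

This paper concerns learning Ising models when only a small *window* of coordinates can be read from each sample. The learner selects the window, possibly using earlier observations, and then sees these coordinates of a fresh sample. This restriction arises when a device can record only a few sites at once. It also covers learning from low-order moments, since moments of order $r$ can be estimated using windows of size $r$.

With complete samples, Ising models of bounded width can be learned in polynomial time. With windows of size two they can still be learned from polynomially many samples, since the first and second moments are sufficient statistics. However, inverting the sufficient statistics is computationally hard (Bresler, Gamarnik and Shah, 2014; Montanari, 2015). Jayakumar et al. (2026) showed that for width $\gamma$, statistics of order $O(\gamma)$ permit efficient learning. This leaves open whether the window must grow with the width at all. For instance, these results do not rule out an efficient learner that uses triples for every width.

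We determine the required window size, up to an additive constant in terms of the degree and up to a constant factor in terms of the width and the accuracy. The main result is the lower bound, Theorem 4. To our knowledge, it is the first hardness result for this problem that applies to windows larger than two. In particular, no fixed window size works for all bounded-degree models. The matching upper bounds are Theorems 2 and 3.

The threshold comes from rational approximation. The conditional odds of a spin with $d$ neighbors are a ratio of two functions, each depending on at most $\lceil d/2\rceil$ of the neighbors. This yields an identity that a small window can test. When no ratio of low-degree polynomials approximates the odds, duality shows that a change in one coupling can be offset by a change in the distribution of the surrounding spins. We build a model in which that distribution is selected by the satisfiability of a formula, and in which small windows cannot see the selection.

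**Paper structure.** Section 2 reviews earlier work, and Section 3 defines the model. The two algorithms appear in Sections 4 and 5. Section 6 states the lower bound and its three ingredients. The hard models are built in Section 7 and analyzed in Section 8. Section 9 lists the remaining questions. Two technical lemmas are proved in the appendices.

## 2 Related work

Santhanam and Wainwright (2012) gave information-theoretic bounds for Ising model selection, including a decoder that uses only pairwise means. Efficient algorithms were given by Bresler, Mossel and Sly (2013), Bresler (2015), Vuffray et al. (2016), and Klivans and Meka (2017). These inspect at least a spin and its entire neighborhood in the same sample.

The reductions of Bresler, Gamarnik and Shah (2014) and Montanari (2015) use a learner to approximate a partition function, by running it on vectors of sufficient statistics that the reduction chooses. This does not directly extend to higher orders, because the higher moments of an Ising model cannot be chosen freely. Our reduction has to produce them. Bogdanov, Mossel and Vadhan (2008) proved hardness results for Markov random fields with hidden nodes. In our setting, every coordinate may be observed.

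The closest work is Jayakumar et al. (2026), who approximate the gradient of the interaction screening objective of Vuffray et al. (2016) by a polynomial. Theorem 3 uses their idea, and we include its short proof to obtain the exact dependence on $\epsilon$. We evaluate the polynomial by sampling monomials, as in Cesa-Bianchi, Shalev-Shwartz and Shamir (2011). The observation model goes back to Ben-David and Dichterman (1998).

The lower bound uses three known techniques. Representing a bit by the phase of a low-temperature gadget follows Sly (2010). Secret sharing against a bounded number of probes follows Ishai, Sahai and Wagner (2003). Our analysis of the gadget uses the cluster expansion on expanders, as in Jenssen, Keevash and Perkins (2020).

## 3 Setting and Notation

An Ising model is a distribution on $\{\pm1\}^n$ of the form
$$P(x)\propto\exp\Big(\sum_{u<j}\theta_{uj}x_ux_j+\sum_u\theta_ux_u\Big).$$
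Its graph consists of the pairs with $\theta_{uj}\neq0$. Its *width* is $\max_u(|\theta_u|+\sum_j|\theta_{uj}|)$.

A *learner with window $r$* repeatedly selects a set of at most $r$ coordinates and observes them in a new independent sample. It is *efficient* if it runs in time polynomial in $n$ and succeeds with probability at least $2/3$. The degree, width and accuracy are constants, and the polynomial may depend on them arbitrarily. We consider two tasks.

- *$\epsilon$-estimation*: output every $\theta_{uj}$ with error at most $\epsilon$.
- *Structure learning*: output the graph, given that every nonzero coupling has magnitude at least $\alpha$. This follows from $(\alpha/3)$-estimation.

Throughout, $\gamma\ge1$ is a bound on the width, $0<\epsilon\le1/2$, and
$$r^*(\gamma,\epsilon):=\gamma+\frac{\log(1/\epsilon)}{\log(e+\log(1/\epsilon)/\gamma)}.$$

Norms of an affine function refer to its coefficient vector. For a fixed vertex $u$, write $h^*(x)=\theta_u+\sum_j\theta_{uj}x_j$. Then
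$$P(x_u\mid x_{-u})=\frac{e^{x_uh^*(x)}}{2\cosh h^*(x)}.\tag{1}$$

**Lemma 1.** If $g$ is affine and $g_j$ is its coefficient on $x_j$, then $\mathbb E[g^2]\ge e^{-2\gamma}g_j^2$.

*Proof.* By (1), $\mathrm{Var}(x_j\mid x_{-j})\ge\cosh^{-2}\gamma\ge e^{-2\gamma}$. Condition on $x_{-j}$. ∎

## 4 An Algorithm for Bounded Degree: SplitTest

Fix $u$, and let $h$ be an affine function of at most $d$ other coordinates. Split its terms as $h=h_1+h_2$, so that each part involves at most $\lceil d/2\rceil$ coordinates. For an affine function $g$ of $x_{-u}$, define
$$\Psi(h,g):=\mathbb E\Big[g\cdot\big(\mathbf 1[x_u=1]e^{-2h_1}-\mathbf 1[x_u=-1]e^{2h_2}\big)\Big].$$
For $g\in\mathcal G:=\{1\}\cup\{x_j:j\ne u\}$, the two terms can be estimated separately with windows of size $\lceil d/2\rceil+2$.

Let $\xi=e^{-5\gamma}\epsilon^2/(8\gamma)$. For each $u$, SplitTest does the following.

1. List all $h$ as above with $\|h\|_1\le\gamma$ whose coefficients are multiples of $\xi/(d+1)$.
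2. Estimate $\Psi(h,g)$ to within $\xi$, for every listed $h$ and every $g\in\mathcal G$.
3. Return an $h$ that minimizes the estimate of $\max_{g\in\mathcal G}|\Psi(h,g)|$.

**Theorem 2.** For models of degree at most $d$ and width at most $\gamma$, SplitTest solves $\epsilon$-estimation with window $\lceil d/2\rceil+2$ in time $n^{d+O(1)}$.

*Proof.* There are $O(n^{d+2})$ bounded expectations to estimate, and $O(\log n)$ samples suffice for each. By (1),
$$\Psi(h,g)=\mathbb E\Big[g\,\frac{e^{h_2-h_1}}{\cosh h^*}\,\sinh(h^*-h)\Big].$$
Some listed $h$ has $\|h-h^*\|_1\le\xi$, and hence $\max_{g\in\mathcal G}|\Psi(h,g)|\le2e^\gamma\xi$. The returned $\hat h$ therefore satisfies $\max_{g\in\mathcal G}|\Psi(\hat h,g)|\le4e^\gamma\xi$. Since $\Psi$ is linear in $g$ and $y\sinh y\ge y^2$,
$$e^{-2\gamma}\,\mathbb E(h^*-\hat h)^2\le\Psi(\hat h,h^*-\hat h)\le 2\gamma\cdot4e^\gamma\xi=e^{-4\gamma}\epsilon^2.$$
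Lemma 1 completes the proof. ∎

## 5 An Interactive Algorithm for Bounded Width

The next result does not require a degree bound.

**Theorem 3.** For an absolute constant $C$, models of width at most $\gamma$ admit efficient $\epsilon$-estimation with window $r=\lceil Cr^*(\gamma,\epsilon)\rceil$, using $\mathrm{poly}(e^\gamma,1/\epsilon)\,n^2\log n$ samples.

*Proof.* Fix $u$, and consider the convex function $S(h)=\mathbb E\,e^{-x_uh(x)}$ on the ball $\|h\|_1\le\gamma$. By (1), $S(h)=\mathbb E[\cosh(h-h^*)/\cosh h^*]$. Lemma 1 gives
$$S(h)-S(h^*)\ge\tfrac12e^{-3\gamma}(h_j-h^*_j)^2\quad\text{for every } j\neq u.$$
It thus suffices to minimize $S$ to within $\frac12e^{-3\gamma}\epsilon^2$.

The Hessian entries of $S$ are at most $e^\gamma$ in magnitude. Hence $T$ Frank–Wolfe steps, using gradients with coordinatewise error $\xi$, give error $O(\gamma^2e^\gamma/T+\gamma\xi)$ (Jaggi, 2013). We may take $T$ and $1/\xi$ to be $e^{O(\gamma)}/\epsilon^2$.

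Write $-x_uh(x)=\sum_ih_iz_i$, where each $z_i$ is $-x_u$ or $-x_ux_j$. To estimate $\partial_iS(h)$, draw $K\sim\mathrm{Poisson}(\|h\|_1)$, and output zero if $K>r-2$. Otherwise, draw $i_1,\dots,i_K$ independently with probabilities proportional to $|h_{i_k}|$, and output
$$e^{\|h\|_1}z_i\prod_{k\le K}\mathrm{sign}(h_{i_k})z_{i_k}.$$
This reads at most $r$ coordinates and is bounded by $e^\gamma$. Its bias is at most
$$\sum_{k\ge r-1}\frac{\gamma^k}{k!}\le\Big(\frac{e\gamma}{r-1}\Big)^{r-1}.$$
Put $y=\log(1/\epsilon)/\gamma$. For large $C$ we have $(r-1)/(e\gamma)\ge\sqrt{e+y}$. The bias is then at most $\exp(-\frac C4(\gamma+\log\frac1\epsilon))\le\xi/2$. Averaging independent estimates proves the theorem. ∎

## 6 The Hardness of Smaller Windows

The following theorem shows that both algorithms use nearly the smallest possible window.

**Theorem 4.** There are absolute constants $\gamma_0,c>0$ such that the following hold unless $\mathrm{NP}=\mathrm{RP}$.

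(a) For every $d\ge18$ there are $\alpha,\gamma>0$ such that no efficient learner with window $\lfloor d/2\rfloor-1$ learns the structure of all models of degree at most $d$, width at most $\gamma$, and minimum coupling at least $\alpha$.

(b) For every $\gamma\ge\gamma_0$ and $\epsilon\le1/20$, no efficient learner with window $r\le c\,r^*(\gamma,\epsilon)$ solves $\epsilon$-estimation for width $\gamma$.

Both statements hold even if the learner is given all the parameters except one specified coupling.

The proof needs three lemmas. The first concerns two spins $v=(v_1,v_2)$ and $2\ell$ further signs $o=(o_1,\dots,o_{2\ell})$, called *outputs*. Let $\varepsilon_j=v_1o_j$ for $j\le\ell$, and $\varepsilon_j=v_2o_j$ for $j>\ell$. The lemma shows that a coupling between $v_1$ and $v_2$ can be concealed by changing the prior on $o$.

**Lemma 5.** Let $r\ge1$, and suppose that $b,\eta$ are rational and one of the following holds:

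(i) $\ell=2r+1$, $\;1+J\le b\le\sqrt2$ for some $J>0$, and $\eta=(J/10)^{2r+1}$;

(ii) $\ell=3r$, $\;b\ge33$, and $\eta=1/3$.

Let $\theta_*=\operatorname{artanh}(\eta^2)$. There are distributions $D_0,D_1$ on $\{\pm1\}^{2\ell}$, computable by linear programming, such that the two distributions
$$Q_a(v,o)\propto D_a(o)\,e^{a\theta_*v_1v_2}\prod_{j}b^{\mathbf 1[\varepsilon_j=1]},\qquad a\in\{0,1\},$$
have the same marginal on $v$ together with any $r$ outputs.

The proof is in Appendix A.

The second lemma hides a computation from small windows. Consider a system of nonconstant quadratic equations over $\mathbb F_2$ in variables $z$, of which $2\ell$ are designated as outputs. Given an integer $\kappa$, its *masked system* is defined as follows. We call its variables *wires*.

1. Replace each variable by the sum of $\kappa$ new wires, called its *shares*, and expand the equations. For each output, add a wire $o_j$ and an equation stating that $o_j$ is the sum of the corresponding shares. Every equation now prescribes the sum of at least $\kappa$ *terms*. A term is a share, a product of two shares, or an output wire.
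2. For each product term, create four private wires: copies of the two shares, their product, and a wire constrained to be zero. These form an *AND gate*.
3. For each equation, form the complete graph on its terms and put a wire on each edge. At each vertex, require the term and the incident edges to sum to zero. At one chosen vertex, use the right-hand side of the equation instead of zero. Compute each of these sums by a chain of partial-sum wires.

Apart from the AND gates, every constraint prescribes the parity of one, two or three wires. We call these *parity gates*. The *cell* of a vertex in step 3 consists of its term, the wires of its AND gate if it has one, its incident edges, and its partial sums.

**Lemma 6.** Each solution $z$ of the original system corresponds to the same number of solutions of the masked system, and there are no other solutions.

Moreover, fix at most $r$ cells and fewer than $\kappa-2r$ additional shares, and draw a uniform masked solution corresponding to $z$. The joint law of the selected wires depends on $z$ only through the outputs that are terms of the selected cells.

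*Proof.* On a connected graph, prescribed parities at the vertices can be realized by edge values if and only if they sum to zero. The number of realizations does not depend on the parities. This proves the first claim.

Fix the shares, and consider one of the complete graphs. Its unselected vertices form a nonempty clique. By the same fact, all assignments to the edges at the selected vertices that satisfy those vertices have the same number of extensions. So these edges are uniform subject to the selected constraints, and their law depends only on the selected terms.

The selected terms and the additional shares involve fewer than $\kappa$ shares in total. These shares are independent uniform bits, whatever the value of $z$. ∎

The third lemma represents a wire by a bounded-degree ferromagnet. For $m\in(0,1)$, let $\nu_m$ be the law of a sign with mean $m$.

**Lemma 7.** There is an absolute constant $\beta\ge20$ with the following property. For every sufficiently large $t$, one can construct in time $\mathrm{poly}(t)$ a 14-regular graph with $t$ marked vertices, called *terminals*. In the zero-field Ising model on this graph with all couplings $\beta$, the law of the terminals is
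$$\mu(\tau)=(1+\rho(\tau))\cdot\frac12\sum_{s=\pm1}\prod_u\nu_m(s\tau_u),\tag{2}$$
where $m\ge0.99$, $\rho(-\tau)=\rho(\tau)$, and $|\rho|\le1/t$.

In time $\mathrm{poly}(t,1/\xi)$, one can compute $m$ and any $\rho(\tau)$ to within $\xi$, and sample the other spins given $\tau$ to within total variation $\xi$.

We call this model a *block*. The proof is in Appendix B.

## 7 A Class of Hard Models

Fix $r$ and a rational coupling $J$, with either $0<J\le1/10$ or $J=3$. Take $\ell,\eta,\theta_*$ from case (i) or case (ii) of Lemma 5, respectively. Constants in $O(\cdot)$ may depend on $r$ and $J$.

Let $\varphi$ be a 3-CNF formula with $\kappa$ variables and at most $\kappa$ clauses. By padding, we may assume that $\kappa$ is large. We construct two models $M_0,M_1$ that differ only in one coupling. The construction uses the distributions $D_0,D_1$ of Lemma 5 for a rational number $\hat b$, which is specified in Section 8. We identify a bit $z$ with the sign $(-1)^z$.

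**The circuit.** The inputs are $w\in\{0,1\}^\kappa$, $y\in\{0,1\}^{2\kappa}$ and $\zeta\in\{0,1\}^\kappa$. The circuit accepts if $y=0$ or $\varphi(w)=1$. It sets $a=\mathbf 1[y\ne0]$, and produces outputs $o$ by comparing $\zeta$ with $\kappa$-bit roundings of the cumulative probabilities of $D_a$. For uniform $\zeta$, the law of $o$ is within $O(2^{-\kappa})$ of $D_a$.

Write the circuit as a quadratic system whose solutions correspond bijectively to accepted inputs, and form its masked system. To each output wire, attach a *tail* of $\kappa$ new wires, each constrained to equal the previous one. Let $\mathcal S_a$ be the set of solutions with a given value of $a$. Then:

- $\mathcal S_0$ is nonempty, and can be sampled uniformly in polynomial time. To do so, choose $w,\zeta$, evaluate the circuit with $y=0$, choose the shares, and sample solutions of the remaining linear systems.
- If $\varphi$ is unsatisfiable, then $\mathcal S_1$ is empty.
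- If $\varphi$ is satisfiable, then $|\mathcal S_0|/|\mathcal S_1|\le2^\kappa/(2^{2\kappa}-1)$.

Let $W=\mathrm{poly}(\kappa)$, with $W\ge\kappa$, bound the numbers of wires and gates. This bound does not depend on $\hat b$. Let $R$ be a sufficiently large constant multiple of $W$, and let $t=7RW$.

**The spins.** Replace every wire by a block with $t$ terminals. Replace every gate by $R$ copies of the corresponding gadget below, placed on previously unused terminals of the relevant blocks.

- A parity gate on one wire is a field of $\pm1$. A parity gate on two wires is an edge with coupling $\pm1$. In both cases, the sign is the required product of the wires.
- A parity gate requiring $s_1s_2s_3=\chi$ uses three terminals $x_1,x_2,x_3$ and four auxiliary spins. The auxiliary spins are indexed by $\lambda\in\{\pm1\}^3$ with $\lambda_1\lambda_2\lambda_3=-\chi$. Spin $\lambda$ has field $1$ and coupling $\lambda_i$ to $x_i$. Summing them out gives weight $16\cosh^4(2)$ if $x_1x_2x_3=\chi$, and the smaller weight $16\cosh(4)$ otherwise.
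- For an AND gate with inputs $s_1,s_2$, product $s_3$, and constant wire $s_0$, let
$$H=3+s_0(s_1+s_2-2s_3)+s_1s_2-2s_1s_3-2s_2s_3.$$
We always have $H\ge0$. When $s_0=1$, we have $H=0$ exactly if the product is correct. Represent each nonconstant monomial with coefficient $k$ by $|k|$ edges with coupling $-\mathrm{sign}(k)$. The nine edges are vertex-disjoint.

Finally, add two spins $v_1,v_2$. For each output $j$, join an unused terminal $u_j$ in the last block of its tail to $v_1$ if $j\le\ell$, and to $v_2$ otherwise. These edges have coupling $J$. In the model $M_a$, the coupling between $v_1$ and $v_2$ is $a\theta_*$.

The models have $\mathrm{poly}(\kappa)$ spins. With $\gamma_0:=14\beta+4$, they satisfy
$$\text{degree}\le\max(18,\ell+1),\qquad\text{width}\le\max(\gamma_0,\ell J+\theta_*).\tag{3}$$
All nonzero couplings have magnitude at least $\min(1,J,\theta_*)$.

## 8 Correctness of the Reduction

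The model presented to the learner is $M_0$ if $\varphi$ is unsatisfiable, and $M_1$ otherwise. We show that its windows can be simulated without knowing which case holds. All distances below are in total variation.

Expand the sum in (2) for each block. This defines a joint distribution of the spins and a vector $s$ of latent signs, one for each wire. Its marginal on the spins is exactly $M_a$. Let $P_a$ be this joint distribution conditioned on $s\in\mathcal S_a$.

**Lemma 8.** If $\varphi$ is unsatisfiable, then $M_0$ is within $O(2^{-\kappa})$ of the spin marginal of $P_0$. If $\varphi$ is satisfiable, the same holds for $M_1$ and $P_1$.

*Proof.* The product of all the factors $1+\rho$ lies in $[1/2,2]$. The edges at $v_1,v_2$ contribute a factor bounded above and below by constants. Omit these factors. Given $s$, the terminals are then independent before the gadgets are added, so the weight of $s$ is a product over gadgets.

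A parity gadget on $k$ wires contributes a factor proportional to $1+c_km^k\chi\prod_i s_i$, where $\chi$ is the required product and $c_k>0$ is absolute. An AND gadget contributes a factor proportional to $e^{-KH}$, where $\tanh K=m^2\tanh 1$. Thus all solutions have the same weight, and any other $s$ has relative weight $e^{-\Omega(R)}$.

There are at most $2^W$ values of $s$. By the choice of $R$, non-solutions have probability $O(2^{-\kappa})$. The stated properties of $\mathcal S_0$ and $\mathcal S_1$ complete the proof. ∎

For a terminal $u$ of wire $i$, put $\sigma_u=s_ix_u$, and let $\sigma^i$ collect these values for wire $i$. Since $\rho$ is even, for $s\in\mathcal S_a$ we have
$$P_a(s,v,\sigma)\propto e^{a\theta_*v_1v_2}\;\pi_s(\sigma)\;\prod_je^{J\varepsilon_j\sigma_{u_j}}\;\prod_i(1+\rho(\sigma^i)).\tag{4}$$
Here $\pi_s$ is a probability distribution under which different gadgets are independent. The terminals outside the gadgets are independent with law $\nu_m$.

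On a parity gadget, $\pi_s$ is exactly the same for all solutions $s$. Indeed, the weight of the gadget depends only on $\chi\prod_u x_u$, which equals $\prod_u\sigma_u$. On an AND gadget, $\pi_s$ depends only on the two input shares.

The next lemma removes the tails. Call the terminals of the first block of a tail that are joined to the output block its *port*.

**Lemma 9.** There are a number $b$ and a function $\tilde\rho$ with $|\tilde\rho|\le1/t$, independent of $\varphi$ and $\hat b$, with the following property. Summing (4) over the terminals of tail $j$ outside its port leaves a factor proportional to
$$b^{\mathbf 1[\varepsilon_j=1]}\,(1+\tilde\rho(\tau))\,(1\pm O(2^{-\kappa})),$$
where $\tau$ is the value of $\sigma$ on the port. Moreover,
$$b=(1+O(1/t))\,\frac{1+m\tanh J}{1-m\tanh J},$$
and $b$ can be estimated to within $\xi$, with probability $0.99$, in time $\mathrm{poly}(\kappa,1/\xi)$.

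*Proof.* Let $f_i(\varepsilon,\tau)$ be the factor obtained by summing over blocks $i,\dots,\kappa$ of the tail, with the terminals of block $i$ that face the preceding block fixed to $\tau$. For $i<\kappa$,
$$f_i(\varepsilon,\tau)=\mathbb E\big[(1+\rho(\tau,\omega))\,f_{i+1}(\varepsilon,\tau')\big].$$
Here $\omega$ denotes the other terminals of block $i$, and $\tau'$ denotes the facing terminals of block $i+1$. The law of $(\omega,\tau')$ depends on neither $\tau$ nor $\varepsilon$.

Thus the ratio $b_i(\tau)=f_i(1,\tau)/f_i(-1,\tau)$ is a weighted average of $b_{i+1}$. Since $|\rho|\le1/3$, the normalized weights for every $\tau$ dominate one half of the weights obtained by setting $\rho=0$. Hence $\max b_i-\min b_i$ is at most half of $\max b_{i+1}-\min b_{i+1}$.

For the last block, $b_\kappa(\tau)=(1+O(1/t))\frac{1+m\tanh J}{1-m\tanh J}$. Take $b=b_1(\mathbf 1)$, and take $1+\tilde\rho(\tau)=f_1(-1,\tau)/\mathbb Ef_2(-1,\tau')$.

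Finally, $f_1(1,\mathbf 1)$ and $f_1(-1,\mathbf 1)$ are expectations, under a samplable distribution, of a function bounded above and below by constants. This function can be approximated by Lemma 7, so Monte Carlo estimation applies. ∎

The reduction computes a rational $\hat b$ with $|\hat b-b|\le\xi$, and uses it to define $D_0,D_1$. If $J\le1/10$, then $1+1.9J\le b\le1.3$. If $J=3$, then $b\ge100$. So for small $\xi$, Lemma 5 applies to $\hat b$.

**Lemma 10.** The marginals of $P_0$ and $P_1$ on any $r$ spins are within $O(\xi+2^{-\kappa/4})$, whenever $P_1$ is defined.

*Proof.* Let $F$ be a function of the $r$ spins with values in $[0,1]$. Replace it by its conditional expectation $\bar F$ given $s$, $v$, and the terminals retained in Lemma 9. This function is the same for $a=0$ and $a=1$.

Let $\mathbb E_a$ denote expectation under the distribution proportional to
$$\mathbf 1[s\in\mathcal S_a]\;e^{a\theta_*v_1v_2}\prod_jb^{\mathbf 1[\varepsilon_j=1]}\;\pi_s(\sigma).$$
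Under this distribution, the law of $(v,o)$ is within $O(\xi+2^{-\kappa})$ of $Q_a$. Given $v$ and the unmasked solution $z$, the masked solution is uniform. By Lemma 9,
$$\mathbb E_{P_a}F=\frac{\mathbb E_a[\bar F\Lambda]}{\mathbb E_a[\Lambda]}+O(2^{-\kappa}),\qquad\Lambda=\prod_i(1+\rho_i)\in[\tfrac12,2].\tag{5}$$
There is one factor for each tail and for each block outside the tails. Each $\rho_i$ is a function of $\sigma$ on a single block, and $|\rho_i|\le1/t$.

Write $\Lambda=\sum_I\rho_I$, where $\rho_I=\prod_{i\in I}\rho_i$. Let $k=\lfloor\kappa/4\rfloor$. The terms with $|I|>k$ contribute at most $\sum_{i>k}(W/t)^i\le2^{-k}$.

Fix $I$ with $|I|\le k$, and consider $\mathbb E_a[\bar F\rho_I\mid s,v]$. This function does not depend on $a$. It depends on $s$ only as follows.

- Each observed spin involves at most one share or one cell. For a spin in a block, this covers the sign of the block and any AND gate containing it. For an auxiliary spin, it covers the three wires of its gate. For a spin in a tail, we use the cell of the corresponding output.
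- Each block in $I$ belongs to at most one AND gate, and so involves at most two shares. Its parity gates involve no signs, because $\pi_s$ does not depend on $s$ there.

In total, at most $r$ cells and $2k+r<\kappa-2r$ additional shares are involved. By Lemma 6, averaging over the masked solution gives a function $G_I$ of $v$ and at most $r$ outputs. It is the same function for both values of $a$, and $|G_I|\le t^{-|I|}$.

Lemma 5 gives $\mathbb E_{Q_0}G_I=\mathbb E_{Q_1}G_I$. Since $\sum_It^{-|I|}\le2$, the numerators in (5) differ by $O(\xi+2^{-k})$. Taking $F=1$ gives the same bound for the denominators. ∎

**Lemma 11.** For every $\varphi$, the distribution $P_0$ can be sampled to within $\xi$ in time $\mathrm{poly}(\kappa,1/\xi)$.

*Proof.* Draw $s$ uniformly from $\mathcal S_0$, draw $v$ uniformly, and draw $\sigma\sim\pi_s$. The product of the remaining factors in (4) is bounded above and below by constants, and can be approximated by Lemma 7. Apply rejection sampling. Then sample the auxiliary spins and the interiors of the blocks given the terminals. ∎

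We can now prove the lower bound.

*Proof of Theorem 4.* Suppose that an efficient learner with window $r$ determines, on the models above, whether the coupling between $v_1$ and $v_2$ is $0$ or $\theta_*$. Let $T=\mathrm{poly}(\kappa)$ bound its number of observations, and set $\xi=1/(\kappa T)$.

Given $\varphi$, estimate $b$ and construct all the parameters shared by $M_0$ and $M_1$. Run the learner, answering each request with a fresh sample from Lemma 11. Declare $\varphi$ satisfiable if the learner reports the coupling $\theta_*$.

Let $a=1$ if $\varphi$ is satisfiable, and $a=0$ otherwise. By Lemmas 8, 10 and 11, each answer is within $O(\xi+2^{-\kappa/4})$ of an answer from $M_a$, whichever window is requested. Coupling the rounds one at a time, the whole transcript is within $o(1)$ of a transcript on $M_a$. The decision is correct with probability at least $2/3-0.01-o(1)$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$ by self-reducibility. It remains to choose the parameters.

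For (a), take $r=\lfloor d/2\rfloor-1$ and $J=1/10$. By (3), the degree is at most $\max(18,2r+2)\le d$. The width and the minimum coupling are bounded in terms of $d$ alone.

For (b), let $c=1/4000$ and $L=\log(1/\epsilon)$. In both cases below we show that the width is at most $\gamma$ and that $\theta_*>2\epsilon$, so an $\epsilon$-estimate determines the coupling.

If $r\le\gamma/10$, take $J=3$. The width is at most $\max(\gamma_0,9r+1)\le\gamma$, and $\theta_*\ge1/9>2\epsilon$.

Otherwise, take a rational $J\in[\gamma/(200r),\gamma/(100r)]$, so that $J<1/10$. The width is again at most $\gamma$, and
$$\theta_*\ge(J/10)^{4r+2}\ge\Big(\frac{\gamma}{2000r}\Big)^{6r}.$$
Since $\gamma/10<r\le cr^*$, we have $r\le2cL/\log(e+L/\gamma)$. In particular, $2000r/\gamma\le L/\gamma$. Therefore $\log(1/\theta_*)\le12cL\le L/2$, and $\theta_*\ge\sqrt\epsilon>2\epsilon$. ∎

## 9 Discussion

Pairs of spins carry all the information needed to learn an Ising model, but an efficient learner must, in the worst case, observe about half a neighborhood at once. In terms of the width and the accuracy, our bounds match up to a constant factor. In terms of the degree, they leave two window sizes undecided for even $d$, and three for odd $d$.

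The lower bound covers moments given to any inverse-polynomial accuracy. It does not address moments given to exponential accuracy. It also remains open whether a window of size $d/2+O(1)$ permits a running time whose exponent is independent of $d$.

## References

- S. Ben-David and E. Dichterman. Learning with restricted focus of attention. *JCSS*, 1998.
- A. Bogdanov, E. Mossel and S. Vadhan. The complexity of distinguishing Markov random fields. *RANDOM*, 2008.
- G. Bresler. Efficiently learning Ising models on arbitrary graphs. *STOC*, 2015.
- G. Bresler, D. Gamarnik and D. Shah. Hardness of parameter estimation in graphical models. *NeurIPS*, 2014.
- G. Bresler, E. Mossel and A. Sly. Reconstruction of Markov random fields from samples: some observations and algorithms. *SIAM J. Comput.*, 2013.
- N. Cesa-Bianchi, S. Shalev-Shwartz and O. Shamir. Online learning of noisy data. *IEEE Trans. Inf. Theory*, 2011.
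- T. Helmuth, W. Perkins and G. Regts. Algorithmic Pirogov–Sinai theory. *Probab. Theory Relat. Fields*, 2020.
- Y. Ishai, A. Sahai and D. Wagner. Private circuits: securing hardware against probing attacks. *CRYPTO*, 2003.
- M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*, 2013.
- A. Jayakumar, S. Shukla, M. Vuffray, A. Y. Lokhov and S. Misra. Computationally sufficient statistics for Ising models. Preprint, 2026.
- M. Jenssen, P. Keevash and W. Perkins. Algorithms for #BIS-hard problems on expander graphs. *SIAM J. Comput.*, 2020.
- A. Klivans and R. Meka. Learning graphical models using multiplicative weights. *FOCS*, 2017.
- R. Kotecký and D. Preiss. Cluster expansion for abstract polymer models. *Commun. Math. Phys.*, 1986.
- A. Lubotzky, R. Phillips and P. Sarnak. Ramanujan graphs. *Combinatorica*, 1988.
- A. Montanari. Computational implications of reducing data to sufficient statistics. *Electron. J. Stat.*, 2015.
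- N. Santhanam and M. Wainwright. Information-theoretic limits of selecting binary graphical models in high dimensions. *IEEE Trans. Inf. Theory*, 2012.
- A. Sly. Computational transition at the uniqueness threshold. *FOCS*, 2010.
- M. Vuffray, S. Misra, A. Y. Lokhov and M. Chertkov. Interaction screening: efficient and sample-optimal learning of Ising models. *NeurIPS*, 2016.

## Appendix A. Two priors that conceal a coupling

*Proof of Lemma 5.* Let $w_1(k)=b^k$ and $w_{-1}(k)=b^{\ell-k}$. For nonnegative measures $\mu_+,\mu_-$ on $\{0,\dots,\ell\}$, a sign $x$, and a polynomial $p$, put
$$N_\pm(x,p)=\sum_k\mu_\pm(k)\,w_x(k)\,p(k).$$

**Claim.** There are nonzero $\mu_+,\mu_-$ such that
$$(1+\eta x)N_+(x,p)=(1-\eta x)N_-(x,p)\tag{6}$$
for both signs $x$ and all $p$ of degree at most $r$.

*Proof of claim.* Taking $p=1$ shows that if one measure in a solution is nonzero, then so is the other. Suppose that there is no nonzero solution. By Gordan's theorem, there are polynomials $p_1,p_{-1}$ of degree at most $r$ such that $X=w_1p_1$ and $Y=-w_{-1}p_{-1}$ satisfy
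$$(1+\eta)X>(1-\eta)Y,\qquad(1+\eta)Y>(1-\eta)X$$
on $\{0,\dots,\ell\}$. Equivalently, $|X-Y|<\eta(X+Y)$. Let $q=b^2$, $A=-b^\ell p_{-1}$ and $B=p_1$. Since $\eta\le1/3$, both polynomials are positive on $\{0,\dots,\ell\}$, and
$$A(k)=q^kB(k)(1+\delta_k),\qquad|\delta_k|\le3\eta,\qquad\tfrac12\le1+\delta_k\le2.$$
Let $M=\max_{0\le k\le\ell}B(k)$, and let $\Delta$ be the forward difference operator. We use Newton's formula $p(k)=\sum_j\binom kj\Delta^jp(0)$.

*Case (i).* Let $F=((q-1)+q\Delta)^{r+1}B$. Then $q^kF(k)$ is the $(r+1)$-st difference of the sequence $q^kB(k)$. Since $\Delta^{r+1}A=0$ and $q\le2$,
$$|F(k)|\le3\eta\,3^{r+1}M\quad\text{for }0\le k\le r.$$
On polynomials of degree at most $r$, the operator can be inverted:
$$B=\sum_{i=0}^r(-1)^i\binom{r+i}{i}q^i(q-1)^{-r-1-i}\Delta^iF.$$
The binomial coefficients sum to at most $4^r$. Also, $q^i\le2^r$, and every difference of $F$ at zero is at most $2^r\max_{k\le r}|F(k)|$ in magnitude. Newton's formula gives
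$$M\le2^{2r+1}\cdot4^r\cdot2^r\cdot2^r\cdot\frac{3\eta\,3^{r+1}M}{(q-1)^{2r+1}}=\frac{18\cdot192^r\,\eta}{(q-1)^{2r+1}}\,M.$$
Since $q-1\ge2J$, we have $\eta\le((q-1)/20)^{2r+1}$. The right-hand side is then less than $M$, a contradiction.

*Case (ii).* By Newton's formula, the maximum magnitude of a polynomial of degree at most $r$ on $\{0,\dots,3r\}$ is at most $16^r$ times its maximum magnitude on the first $r+1$ points. The same holds for the last $r+1$ points. Hence
$$\tfrac12q^{2r}16^{-r}M\le\max_{k\ge2r}A(k)\le16^r\max_{k\le r}A(k)\le2\cdot16^rq^rM.$$
This gives $q^r\le4\cdot256^r$, contradicting $q\ge1089$. □

Extend $\mu_\pm$ to $\{\pm1\}^\ell$ by spreading the mass at $k$ uniformly over the vectors with $k$ positive entries. The average over these vectors of a function of $r$ coordinates is a polynomial in $k$ of degree at most $r$. By (6), $N_\pm=(1\mp\eta x)N$, where $N=(N_++N_-)/2$. Define
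$$D_0\propto(\mu_++\mu_-)\otimes(\mu_++\mu_-),\qquad D_1\propto\mu_+\otimes\mu_-+\mu_-\otimes\mu_+.$$

Fix $v$ and the values of at most $r$ outputs. Let $p,p'$ be the polynomials for the corresponding indicators in the two halves of $o$. The probability of this event under $Q_0$ is proportional to $N(v_1,p)N(v_2,p')$. Under $Q_1$, it is proportional to
$$e^{\theta_*v_1v_2}(1-\eta^2v_1v_2)\,N(v_1,p)N(v_2,p').$$
The prefactor equals the constant $(1-\eta^4)\cosh\theta_*$, so the normalized marginals agree. ∎

## Appendix B. Construction of the block

We use the following form of the cluster expansion (Kotecký and Preiss, 1986) and its algorithmic version (Helmuth, Perkins and Regts, 2020; Jenssen, Keevash and Perkins, 2020).

Consider an $N$-vertex graph of degree at most 14. Let *polymers* be connected vertex sets from an efficiently recognizable family, with efficiently computable weights $0\le w(S)\le e^{-2\beta|S|}$. Two polymers are *compatible* if they are disjoint and nonadjacent. Let $\Xi$ be the sum of $\prod_S w(S)$ over collections of pairwise compatible polymers. If $\beta$ exceeds an absolute constant, then the following hold.

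1. $\log\Xi$ is an absolutely convergent sum over *clusters*, which are tuples of polymers with a connected incompatibility graph. Each term is the product of the weights times a coefficient that depends only on that graph.
2. For each vertex and each $k\ge0$, the clusters that contain it and have total size at least $k$ contribute at most $e^{-\beta k}$ in absolute value.
3. In time $\mathrm{poly}(N,1/\xi)$, one can approximate $\Xi$ to relative error $\xi$, and sample the associated distribution to within $\xi$. The terms of total size $O(\log N)$ can be enumerated in polynomial time.

*Proof of Lemma 7.* Take a 14-regular Ramanujan Cayley graph with $N=\Theta(t^2)$ vertices, where $N\ge t^2$ (Lubotzky, Phillips and Sarnak, 1988). Every set $S$ of size at most $N/2$ has at least $(7-\sqrt{13})|S|\ge3|S|$ boundary edges. Let $g=\lfloor\frac12\log_{14}N\rfloor$, and greedily choose $t$ terminals at pairwise distance at least $g$.

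Fix terminal values $\tau$, and let $Z(\tau)$ be the total weight of the configurations that extend them. Let $Z^+(\tau)$ count only those in which every connected component of negative nonterminals has size at most $N/2$. Define $Z^-(\tau)$ symmetrically, so that $Z^-(\tau)=Z^+(-\tau)$.

Every configuration is counted at least once. A configuration counted twice has at least $(3(N-t)-14t)/2\ge N$ disagreeing edges. Since $Z(\tau)\ge e^{7\beta N-28\beta t}$, it follows that
$$Z(\tau)=(1\pm e^{-N})\,(Z^+(\tau)+Z^-(\tau)).\tag{7}$$

Treat the negative components in $Z^+(\tau)$ as polymers. A vertex is adjacent to at most one terminal. So flipping a polymer $S$ from positive to negative increases the number of disagreeing edges by at least $3|S|-2|S|$. Its weight is therefore at most $e^{-2\beta|S|}$, and
$$Z^+(\tau)=e^{7\beta N-28\beta|\{u:\tau_u=-1\}|}\;\Xi(\tau).$$

Discard the clusters of total size at least $g-1$. For $\beta\ge20$, this changes $\log\Xi(\tau)$ by at most $Ne^{-\beta(g-1)}=O(N^{-2})$. Each remaining cluster is adjacent to at most one terminal. Thus, changing $\tau_u$ from $1$ to $-1$ changes the remaining sum by an amount $\psi$ that does not depend on the positions or values of the other terminals. By vertex transitivity, $\psi$ is the same for all $u$. By property 2, $|\psi|\le28$.

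Define $m$ by $(1-m)/(1+m)=e^{-28\beta+\psi}$. Then $m\ge0.99$, and
$$Z^+(\tau)\propto(1+O(N^{-2}))\prod_u\nu_m(\tau_u).$$
Together with (7), this proves (2) with $|\rho|\le1/t$. The function $\rho$ is even by spin-flip symmetry.

Property 3 computes $\psi$ and approximates $Z^\pm(\tau)$. The same argument with no terminals approximates the total partition function, so $\rho(\tau)$ can be approximated. To sample given $\tau$, choose a sign with probability proportional to $Z^\pm(\tau)$, and sample the corresponding polymers. If $\xi=O(e^{-N})$, use exhaustive enumeration instead. ∎
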